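# How ideal is the ideal non-reversible jump algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-reversible jump algorithms (Gagnon and Doucet, 2021) explore nested models by following a direction until a model switch is rejected. Their benchmark is the *ideal* sampler, which proposes parameters from the exact conditional posterior distributions. We ask whether this sampler is actually the best one for estimating functions of the model indicator. Among samplers with reversible parameter updates, it is optimal for all such functions if and only if the marginal model distribution has no interior mode. Otherwise it is beaten by deliberately misspecified proposals, which can reduce the worst-case integrated autocorrelation time from quadratic to linear in the number of models. It nevertheless always minimises the determinant of the asymptotic covariance matrix. When parameters may be refreshed after a rejection, we reduce optimal design exactly to a finite-dimensional convex problem, and we solve that problem in closed form for unimodal targets.

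## 1 Introduction

Non-reversible jump (NRJ) algorithms are trans-dimensional Markov chain Monte Carlo methods proposed by Gagnon and Doucet (2021) for nested models. They sample a posterior distribution $\pi(k,\mathbf x_k)$ of a model indicator $k\in\{1,\dots,n\}$ and its parameters. The state also contains a direction $\nu\in\{-1,+1\}$. A model switch always aims at $k+\nu$, and the direction is reversed when the switch is rejected.

The user must choose how to propose the parameters of the new model. The *ideal* NRJ draws them from $\pi(\cdot\mid k+\nu)$ and accepts with probability $1\wedge\pi(k+\nu)/\pi(k)$. Gagnon and Doucet view other choices as noisy versions of this one, and use annealing and averaging to approach it.

For the reversible jump algorithms of Green (1995), the name is deserved. Restricting the variational formula for the asymptotic variance to functions of $k$, and applying the ordering of Peskun (1973), shows that no parameter proposal does better for such functions. See Andrieu and Vihola (2015) for the pseudo-marginal version of this fact, and Jiao et al. (2026) for a recent trans-dimensional analysis. The argument needs reversibility.

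In this paper we determine what happens for NRJ. We find the following.

1. Every NRJ is dominated by a sampler that is described by a decomposition of $\pi(k)$ into intervals (Theorem 1).
2. The ideal NRJ is optimal for every function of $k$ exactly when $\pi(k)$ has no interior mode (Theorem 2). It is thus not optimal in the usual situation where the posterior favours a model of intermediate complexity.
3. Any gain is paid for by a loss on another function: the ideal NRJ always has the smallest generalised variance (Theorem 3).
4. The largest possible gain for a given function is explicit when $\pi(k)$ is unimodal (Theorem 4). For general targets, we bound the gain in worst-case autocorrelation time, and the order of the bound is attained (Theorem 5).

Existing comparisons do not answer the question. Andrieu and Livingstone (2021) order lifted kernels whose associated Dirichlet forms are ordered, which two proposal designs need not be. Gagnon and Maire (2024) compare a lifted sampler with its reversible counterpart. It is known that additional memory can help. Neal (2020) shows empirically that retaining the acceptance variable clusters rejections and can improve mixing. Barboni et al. (2026) use a continuous momentum to obtain ballistic scaling limits for targets on which standard lifted samplers are diffusive. Our contribution is to identify exactly when, and by how much, the memory carried by the parameters can help.

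We present the samplers and the reduction in Section 2. Section 3 concerns the ideal NRJ, and Section 4 the samplers that beat it. An example and a discussion follow in Sections 5 and 6. The proofs are in Section 7.

## 2 Non-reversible jump algorithms and their runs

### 2.1 The samplers under comparison

Let $n\ge2$ and $p_k:=\pi(k)>0$, and set $p_0=p_{n+1}=0$. We assume that each $\pi(\cdot\mid k)$ has no atoms.

At each iteration, with probability $\tau\in[0,1)$, an NRJ updates the parameters with a kernel that is reversible with respect to $\pi(\cdot\mid k)$. Otherwise it attempts a switch. Accepted switches are described by sub-stochastic kernels $T_{+1}$ and $T_{-1}$ such that

$$\pi(k,d\mathbf x)\,T_{+1}\big((k,\mathbf x),(k+1,d\mathbf y)\big)=\pi(k+1,d\mathbf y)\,T_{-1}\big((k+1,\mathbf y),(k,d\mathbf x)\big).\tag{1}$$

Switches out of $\{1,\dots,n\}$ are rejected. Condition (1) holds for all three algorithms of Gagnon and Doucet (2021), whatever the proposals.

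After a rejection the direction is reversed, and we allow two treatments of the parameters.

- A *plain* NRJ keeps them, as in the original algorithms.
- A *refreshed* NRJ redraws them from $\pi(\cdot\mid k)$ weighted by the probability of rejecting a switch in the direction just attempted.

Both leave $\pi\otimes\mathcal U\{-1,1\}$ invariant. The term NRJ covers both, and we indicate when a sampler is plain.

Throughout, $f$ is a function of $k$ with $\sum_kp_kf(k)=0$, and $\|f\|^2:=\sum_kp_kf(k)^2$. Like Gagnon and Doucet, we count only the iterations at which a switch is attempted. If $K_s$ is the model from which attempt $s$ is made, at stationarity, we set

$$\operatorname{var}(f,P):=\liminf_{t\to\infty}\frac{\mathbb E[S_t^2]}{t+1},\qquad S_t:=\sum_{s=0}^tf(K_s).$$

No ergodicity is assumed. We use the notation

$$c_i:=\sum_{k\le i}f(k),\qquad F_i:=\sum_{k\le i}p_kf(k),\qquad\delta_i:=p_{i+1}-p_i\qquad(0\le i\le n),$$

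together with $d_i:=1/p_{i+1}-1/p_i$ for $0<i<n$ and $d_0=d_n=0$. Note that $F_0=F_n=0$.

### 2.2 Run measures

Between two rejections, the chain visits each model of an interval $(i,j]:=\{i+1,\dots,j\}$ exactly once. We call this a *run*. The *run measure* $m=(m_{ij})_{0\le i<j\le n}$ gives the stationary rate, per attempt, of runs covering exactly $(i,j]$. It belongs to the polytope

$$\mathcal M:=\Big\{m\ge0:\ \sum_{i<k\le j}m_{ij}=p_k\ \text{ for all }k\Big\}.$$

Equivalently, the sums $l_i:=\sum_jm_{ij}$ and $r_j:=\sum_im_{ij}$ satisfy $l_i-r_i=\delta_i$ for all $i$.

Call an array $z=(z_{ij})$ *feasible* if

$$\sum_jm_{ij}(z_{ij}-c_i)=0\ \text{ for all }i,\qquad\sum_im_{ij}(z_{ij}-c_j)=0\ \text{ for all }j.$$

With the convention $\min\varnothing=\infty$, define

$$V(f,m):=\min_{z\text{ feasible}}\ 2\sum_{i<j}m_{ij}\big[(z_{ij}-c_i)^2+(z_{ij}-c_j)^2\big].\tag{2}$$

An NRJ is *memoryless* if, given the past at the start of a run, the law of the interval covered depends only on the starting model and direction. The ideal NRJ and all refreshed NRJ are memoryless.

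**Theorem 1 (Reduction to run measures).**

*(a) If $P$ is an NRJ with run measure $m$, then $\operatorname{var}(f,P)\ge V(f,m)$ for all $f$, with equality if $P$ is memoryless.*

*(b) Every $m\in\mathcal M$ is the run measure of a refreshed NRJ. If $m_{k-1,k}=0$ for all $k$, it is also the run measure of a plain memoryless NRJ.*

*(c) The function $V(f,\cdot)$ is convex, and*

$$V^*(f):=\min_P\operatorname{var}(f,P)=\min_{m\in\mathcal M}V(f,m).$$

*This value is also the infimum over irreducible NRJ.*

The best attainable variance therefore depends on the target only through $p_1,\dots,p_n$.

## 3 About ideal NRJ performance

### 3.1 When the ideal sampler is optimal

We first record the discrete counterpart of the formula of Bierkens and Duncan (2017) for the one-dimensional zig-zag process.

**Proposition 1 (Ideal variance).** $\operatorname{var}(f,P_{\rm ideal})=2\sum_i|d_i|F_i^2$.

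We say that $p$ has an *interior mode* if $p_i<p_{i+1}=\dots=p_j>p_{j+1}$ for some $1\le i<j\le n-1$.

**Theorem 2 (Optimality criterion).** *We have $\operatorname{var}(f,P_{\rm ideal})=V^*(f)$ if and only if there is no pair $i<j$ with $\delta_i>0>\delta_j$ and $F_iF_j\ne0$. In particular, the ideal NRJ is optimal for every $f$ if and only if $p$ has no interior mode.*

For the centred versions of $f(k)=k$ and of the indicator of any one model, $F_i\neq0$ for all $0<i<n$. A single interior mode thus makes the ideal NRJ suboptimal for the posterior mean of $K$ and for each posterior model probability.

### 3.2 A trade-off between functions

Let $f^{(k)}:=\mathbb 1_{\{k\}}/p_k-\mathbb 1_{\{k+1\}}/p_{k+1}$ for $k<n$. By the delta method, the ergodic average of $f^{(k)}$ is the first-order error in the estimated log Bayes factor between models $k$ and $k+1$. These functions form a basis of the centred functions. Write $\Sigma(P)$ for their asymptotic covariance matrix when it exists. Proposition 1 gives $\Sigma(P_{\rm ideal})=\operatorname{diag}(2|d_k|)$.

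**Theorem 3 (Generalised variance).** *For every target, every NRJ $P$ and every $f$,*

$$\operatorname{var}(f,P)\ge2\Big|\sum_id_iF_i^2\Big|.\tag{3}$$

*If $\Sigma(P)$ exists, then*

$$\Sigma(P)_{kk}\ge\Sigma(P_{\rm ideal})_{kk}\ \text{ for all }k,\qquad\det\Sigma(P)\ge\det\Sigma(P_{\rm ideal}),$$

*and $\Sigma(P)\preceq\Sigma(P_{\rm ideal})$ only if the two matrices are equal.*

The ordering of the determinants does not depend on the basis. The ideal NRJ therefore maximises the multivariate effective sample size of Vats et al. (2019) for the model probabilities.

## 4 Beyond ideal NRJ

### 4.1 Tilted proposals

The last assertion of Theorem 2 remains true among plain samplers.

**Proposition 2 (Improvement at a mode).** *Suppose that $p_i<p_{i+1}=\dots=p_j>p_{j+1}$ and $F_iF_j\ne0$. Let $y\ne0$ be small enough that $\varepsilon_1:=y/F_i$ and $\varepsilon_2:=y/F_j$ satisfy*

$$|\varepsilon_1|<1\wedge(p_j/p_i-1),\qquad|\varepsilon_2|<1\wedge(p_j/p_{j+1}-1).$$

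*Then there is an irreducible plain NRJ $P$, with the same acceptance rates as the ideal NRJ, such that*

$$\operatorname{var}(f,P)\le\operatorname{var}(f,P_{\rm ideal})-4y^2/p_j.$$

When $j=i+1$, this sampler is Algorithm 1 of Gagnon and Doucet with $\tau=0$ and the following proposals. Choose a function $\sigma(\mathbf x_j)\in\{-1,1\}$ with mean zero under $\pi(\cdot\mid j)$. Propose the parameters of model $j$ from $(1+\varepsilon_1\sigma)\pi(\cdot\mid j)$ when coming from below, and from $(1+\varepsilon_2\sigma)\pi(\cdot\mid j)$ when coming from above. Keep all other proposals ideal. The two errors correlate the side by which the chain enters the mode with the side by which it leaves.

### 4.2 Unimodal distributions: the exact optimum

**Theorem 4 (Optimal variance).** *For every target,*

$$V^*(f)\ge4\int_{\mathbb R}\Big|\sum_{i=0}^n\delta_i\,(c_i-t)_+\Big|\,dt.\tag{4}$$

*Equality holds if $p$ is unimodal. If in addition the maximum of $p$ is attained at two or more models, a plain NRJ attains this value.*

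For unimodal $p$, let $I$ and $J$ have probabilities proportional to the positive and negative parts of $\delta$. The integral in (4) is $\max_kp_k$ times the second-order Zolotarev distance between the laws of $c_I$ and $c_J$. Minimising (2) over couplings is an instance of the three-marginal transport problem that Bołbotowski and Bouchitté (2024) identified with this distance; see also Bołbotowski (2025). Theorem 4 combines their identity with Theorem 1. We include the short one-dimensional proof.

**Remark 1.** If $p$ is unimodal and symmetric and $f(k)=-f(n+1-k)$, then $V^*(f)=0$. Irreducible plain samplers come arbitrarily close to this value.

### 4.3 Worst-case autocorrelation times

Define the worst-case integrated autocorrelation time, and an inverse bottleneck ratio of $p$, by

$$\Gamma(P):=\sup_{f\ne0}\frac{\operatorname{var}(f,P)}{\|f\|^2},\qquad h:=\max_k\frac{\pi(K\le k)\,\pi(K\ge k)}{p_k}.$$

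**Theorem 5 (Largest worst-case gain).**

*(a) For every target and every NRJ $P$, $\ \Gamma(P_{\rm ideal})\le8h\,\Gamma(P)$.*

*(b) Let $n\ge3$ be odd, with $p_k\propto1$ for odd $k$ and $p_k\propto2$ for even $k$. Then $h\le3n/2$, and there is an irreducible plain NRJ $P$ such that*

$$\Gamma(P)\le9n,\qquad\text{whereas}\qquad\Gamma(P_{\rm ideal})\ge(n^2-1)/18.$$

The sampler in (b) is again Algorithm 1 with $\tau=0$. It proposes the parameters of odd models from their conditional distributions. For even models it uses $\{1+(1-2/n)\sigma\}\pi(\cdot\mid k)$, where $\sigma=\pm1$ has conditional mean zero. The ideal NRJ is diffusive on this target, and the misspecified one is not. Part (a) shows that no NRJ improves on the order $n$, and part (b) shows that the factor $h$ in (a) has the right order.

## 5 Numerical illustration

The simulation study of Gagnon and Doucet (2021, Section 5.1) uses $n=11$ and $p_k=2^{5-|k-6|}/94$. Proposition 1 and Theorem 4 give the following asymptotic variances, without simulation.

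| Quantity estimated | Ideal NRJ | Optimal NRJ for that quantity |
|---|---|---|
| Posterior mean of $K$ | 14.45 | 0 |
| Probability of model 6 | 0.261 | 0.113 |
| Log Bayes factor, models 4 and 7 | 23.5 | 11.75 |
| Log Bayes factor, models 5 and 6 | 5.875 | 5.875 |

The posterior variance of $K$ is 3. The ideal effective sample size per attempt is thus $3/14.45\approx0.208$, which agrees with the maximum of 0.21 observed in that study. Tilting the proposals for model 6 alone, with $\varepsilon_1=\varepsilon_2=0.99$, raises it above 0.29 by Proposition 2. By Remark 1, it is unbounded over irreducible plain samplers.

The birth and death moves used in that study could not reveal this, for the following reason.

**Remark 2.** Suppose that, for each $k<n$, the probability that an upward switch from $(k,\mathbf x_k)$ is accepted is positive and does not depend on $\mathbf x_k$. Then $\operatorname{var}(f,P)\ge\operatorname{var}(f,P_{\rm ideal})$ for all $f$.

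## 6 Discussion

The ideal NRJ is the best sampler for the volume of a joint confidence region and for Bayes factors between neighbouring models. For individual model probabilities it is not the best once $p$ has an interior mode.

### 6.1 Implementation aspects

Our improved samplers are benchmarks, as the ideal one is, since they use exact draws from conditional distributions. They store information in the parameters, so parameter updates must not erase it. Taking $\tau=0$ is one option, because every accepted switch already redraws the parameters.

Counting all iterations does not alter comparisons at a fixed $\tau$. Suppose the chain of switch attempts has a bounded solution $u$ to its Poisson equation. Then $u/(1-\tau)$ solves the Poisson equation of the full chain, whose asymptotic variance is $\{\operatorname{var}(f,P)+\tau\|f\|^2\}/(1-\tau)$.

### 6.2 Questions left open

Our lower bounds use the reversibility of the parameter updates and concern only functions of $k$. When every optimal run measure gives mass to runs of length one, we attain $V^*(f)$ using refreshment. We have not determined the exact infimum over plain samplers in that case.

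## 7 Supplementary material: proofs

### 7.1 The reduction

**Time reversal.** Index the chain by switch attempts. Let $\mathbf X_t$ be the parameters just after attempt $t-1$, and $\mathbf X'_t$ those just before attempt $t$. Put

$$\xi_t:=(K_t,\mathbf X_t,\nu_t),\qquad\xi'_t:=(K_t,\mathbf X'_t,-\nu_t).$$

The transition from $\xi_t$ to $\xi'_t$ flips the direction and applies $(1-\tau)\sum_{l\ge0}\tau^lR^l$, where $R$ is the parameter update. It is reversible with respect to $\pi\otimes\mathcal U\{-1,1\}$.

The transition from $\xi'_t$ to $\xi_{t+1}$ is also reversible. For acceptances this is (1). For rejections, $\xi_{t+1}=\xi'_t$ in the plain case. In the refreshed case, the two states are independent and identically distributed given the rejection, the model and the direction.

This proves invariance. It also shows that the stationary two-sided chain satisfies

$$(\xi_t,\xi'_t)_{t\in\mathbb Z}\overset{d}{=}(\xi'_{-t},\xi_{-t})_{t\in\mathbb Z}.\tag{5}$$

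Let $(I_t,J_t]$ be the interval covered by the run containing time $t$. For $i<k\le j$, consider the probability that $(I_t,J_t,K_t,\nu_t)=(i,j,k,\nu)$. It does not depend on $k$, by stationarity, or on $\nu$, by (5). It equals $m_{ij}/2$, and summing over intervals shows that $m\in\mathcal M$.

Let $\mathcal T:=\{t:\nu_t\ne\nu_{t-1}\}$ be the set of times at which runs start. Then

$$\mathbb P\big(t\in\mathcal T,\ \nu_t=\nu,\ (I_t,J_t)=(i,j)\big)=m_{ij}/2.\tag{6}$$

**The minimisation (2).** For feasible $z$, the objective in (2) equals

$$4\sum m_{ij}z_{ij}^2-2\sum_i(l_i+r_i)c_i^2.\tag{7}$$

A minimiser is therefore orthogonal in $L^2(m)$ to all arrays with zero row and column means. Hence, for some vectors $\alpha$ and $\beta$,

$$2z_{ij}=\beta_j-\alpha_i\quad\text{on the support of }m.\tag{8}$$

Next, write $s_{ij}:=c_j-c_i$ and $2z_{ij}=c_i+c_j+e_{ij}$. The objective becomes $\sum m_{ij}(s_{ij}^2+e_{ij}^2)$. Feasibility means that $\sum m_{ij}e_{ij}(b_j-a_i)=\sum m_{ij}s_{ij}(a_i+b_j)$ for all vectors $a,b$. Least-squares duality gives

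$$V(f,m)=\sup_{a,b}\sum m_{ij}\big[s_{ij}^2+2s_{ij}(a_i+b_j)-(b_j-a_i)^2\big],\tag{9}$$

including when no feasible array exists.

**Proof of Theorem 1(a).** The inequality says that refreshment at rejections cannot hurt, in the spirit of the ordering of Maire et al. (2014). We argue directly.

*Case 1: $V(f,m)=\infty$.* By (9), there are $a,b$ with $a_i=b_j$ on the support of $m$ and $\kappa:=\sum m_{ij}s_{ij}a_i\ne0$. Consecutive runs share an endpoint, so the bounded variable $Y:=a_{I_t}=b_{J_t}$ does not depend on $t$. Thus $\mathbb E[S_tY]=(t+1)\kappa$, and the Cauchy–Schwarz inequality gives $\operatorname{var}(f,P)=\infty$.

From now on $V:=V(f,m)$ is finite, and $z$ is a minimiser of the form (8).

*Case 2: $P$ is memoryless.* Assign to a run covering $(i,j]$ the value $D:=2(z_{ij}-c_i)$ if it goes up, and $D:=2(c_j-z_{ij})$ if it goes down. By (8), for a run with direction $\nu$,

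$$D=s_{ij}+\nu\big[(\beta_j-c_j)-(\alpha_i+c_i)\big].$$

The first term is the sum of $f$ over the run. The second telescopes along consecutive runs. Let $D_r$ be the value of the run starting at time $r$ if $r\in\mathcal T$, and $0$ otherwise. Then $S_t-\sum_{r=1}^tD_r$ is bounded uniformly in $t$.

By memorylessness, (6) and feasibility, $D_r$ has mean zero given $(\xi_s)_{s\le r}$. Earlier runs are complete when a new one starts, so the $D_r$ are orthogonal. Finally $\mathbb E[D_r^2]=V$ by (6). Hence $\mathbb E[S_t^2]/(t+1)\to V$.

*Case 3: $P$ is plain.* Since refreshed samplers are memoryless, this is the only remaining case. Define

$$g(k,\mathbf x,+1):=\alpha_{k-1},\qquad g(k,\mathbf x,-1):=\beta_k.$$

Let $u(\xi):=\mathbb E[g(\xi_\varrho)\mid\xi_0=\xi]$, where $\varrho$ is the first positive element of $\mathcal T$. Thus $u(\xi_t)$ is the conditional mean of $\beta_{J_t}$ when $\nu_t=+1$, and of $\alpha_{I_t}$ when $\nu_t=-1$. Set

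$$w_t:=\mathbb 1\{t\in\mathcal T\}\,(g-u)(\xi_t),\qquad M_t:=u(\xi'_0)+\sum_{r=1}^tw_r+u(\xi_t).$$

By the Markov property, $\Delta_t:=w_t+u(\xi_t)-u(\xi_{t-1})$ is a stationary sequence of martingale differences.

We first compute $\mathbb E[S_tM_t]$. For $0\le s\le t$,

$$\mathbb E\Big[\sum_{r=s+1}^tw_r+u(\xi_t)\,\Big|\,\xi_s\Big]=u(\xi_s).$$

Because $P$ is plain, $\xi_r=\xi'_{r-1}$ for $r\in\mathcal T$. The time reversal (5) therefore maps $w_r$ to $w_{1-r}$, and turns the last identity into

$$\mathbb E\Big[\sum_{r=1}^sw_r+u(\xi'_0)\,\Big|\,\xi'_s\Big]=u(\xi'_s).$$

Consequently,

$$\mathbb E[f(K_s)M_t]=\mathbb E\big[f(K_s)\{u(\xi_s)+u(\xi'_s)\}\big]=\sum m_{ij}(\alpha_i+\beta_j)s_{ij}.$$

Write $s_{ij}=(z_{ij}-c_i)-(z_{ij}-c_j)$. Use $\alpha_i+\beta_j=2z_{ij}+2\alpha_i$ against the first bracket, and $\alpha_i+\beta_j=2\beta_j-2z_{ij}$ against the second. Feasibility then shows that the sum equals $V$. Hence $\mathbb E[S_tM_t]=(t+1)V$.

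We next bound $M_t$. By stationarity,

$$\mathbb E[\Delta_t^2]=\mathbb E[(w_t+u(\xi_t))^2]-\mathbb E[u(\xi_t)^2]=\mathbb E\big[\mathbb 1\{t\in\mathcal T\}(g^2-u^2)(\xi_t)\big].$$

Let $\bar\beta_i:=\sum_jm_{ij}\beta_j/l_i$ and $\bar\alpha_j:=\sum_im_{ij}\alpha_i/r_j$. By (6), these are the means of $u(\xi_t)$ given $t\in\mathcal T$ and given $(K_t,\nu_t)=(i+1,+1)$ or $(j,-1)$, respectively. Jensen's inequality gives

$$\mathbb E[\Delta_t^2]\le\tfrac12\sum m_{ij}\big(\alpha_i^2-\bar\beta_i^2+\beta_j^2-\bar\alpha_j^2\big)=\tfrac12\sum m_{ij}\big[(\beta_j-\bar\beta_i)^2+(\alpha_i-\bar\alpha_j)^2\big].$$

By (8) and feasibility, $\beta_j-\bar\beta_i=2(z_{ij}-c_i)$ and $\alpha_i-\bar\alpha_j=-2(z_{ij}-c_j)$. The right-hand side is therefore $V$.

Since $M_t-\sum_{r=1}^t\Delta_r$ is bounded by a constant $C$, we obtain

$$(t+1)V=\mathbb E[S_tM_t]\le\mathbb E[S_t^2]^{1/2}\big(\sqrt{tV}+C\big).$$

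Letting $t\to\infty$ gives $\operatorname{var}(f,P)\ge V$. ∎

**Cell samplers.** All our constructions have the following form. Partition each parameter space into finitely many cells $v$, of masses $\mu_v>0$ under $\pi$. As there are no atoms, any masses adding up to $p_k$ are possible in model $k$. Join cells of consecutive models by edges $e$ with weights $q_e>0$. The edges going up from $v$ must have total weight at most $\mu_v$, and so must those going down.

From cell $v$ with direction $\nu$, the sampler selects an edge $e$ on side $\nu$ with probability $q_e/\mu_v$. It then draws the parameters from $\pi$ restricted to the cell at the other end. With the remaining probability it rejects. Parameter updates, if any, preserve the cell. This is a plain NRJ, since both sides of (1) have constant density $q_e/(\mu_v\mu_w)$ with respect to $\pi\otimes\pi$ on $v\times w$, for $e=(v,w)$.

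**Proof of Theorem 1(b).** As in the path liftings of Chen et al. (1999), we give each interval its own copy of the models it contains. For each $m_{ij}>0$, create a cell of mass $m_{ij}$ in every model of $(i,j]$, and join consecutive ones by edges of weight $m_{ij}$. This cell sampler has run measure $m$. Refreshment changes neither the law of $\xi_t$ on $\{t\in\mathcal T\}$ nor the dynamics within a run. By (6), the refreshed version also has run measure $m$.

Now suppose that $m$ gives no mass to singletons. In each model $k$, merge all cells of intervals $(k-1,j]$ into one cell, and all cells of intervals $(i,k]$ into another. These two groups are disjoint. Keep all edges and weights. An upward run from model $i+1$ now starts in the merged cell of mass $l_i$, selects $(i,j]$ with probability $m_{ij}/l_i$, and follows it to its end. Downward runs are symmetric. This plain sampler is memoryless and has run measure $m$. ∎

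**Proof of Theorem 1(c).** By (9), $V(f,\cdot)$ is a supremum of linear functions. It is convex and lower semicontinuous, and attains its minimum on $\mathcal M$. Parts (a) and (b) identify that minimum with $\min_P\operatorname{var}(f,P)$.

There is an $m^+\in\mathcal M$ with all entries positive: give a small mass to each longer interval and the remainder to singletons. The equalities $a_i=b_j$ for all $i<j$ force $a$ and $b$ to be the same constant, and $\sum m^+_{ij}s_{ij}=\sum_kp_kf(k)=0$. So $V(f,m^+)<\infty$ by (9). If $m$ is optimal, the refreshed sampler built from $(1-\varepsilon)m+\varepsilon m^+$ is irreducible. By convexity, its variance tends to $V^*(f)$ as $\varepsilon\to0$. ∎

### 7.2 Two lemmas

Given numbers $\psi_e$ on the edges of a cell sampler, let $\psi_v^+$ and $\psi_v^-$ be their sums over the edges going up and down from $v$. Write $f_v$ for the value of $f$ on the model of $v$. Call $\psi$ an *$f$-flow* if $\psi_v^+-\psi_v^-=\mu_vf_v$ for every cell. The first lemma is a version of Thomson's principle for electrical networks.

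**Lemma 1.** *A cell sampler whose graph is connected is irreducible, and $\operatorname{var}(f,P)$ is the minimum over $f$-flows of*

$$Q(\psi):=4\sum_e\frac{\psi_e^2}{q_e}-2\sum_v\frac{(\psi_v^+)^2+(\psi_v^-)^2}{\mu_v}.$$

*Proof.* The cell and the direction form a finite Markov chain. From $(v,\nu)$ it can continue until a rejection and then retrace its path to $(v,-\nu)$. Connectedness therefore implies irreducibility.

Let $u$ solve the Poisson equation $u-Pu=f$. For $e=(v,w)$, with $v$ in the lower model, set $\psi_e:=-q_e\{u(w,+1)-u(v,-1)\}/2$. The Poisson equation reads

$$u(v,+1)-f_v=u(v,-1)-2\psi_v^+/\mu_v,\qquad u(v,-1)-f_v=u(v,+1)+2\psi_v^-/\mu_v.\tag{10}$$

Adding the two equations shows that $\psi$ is an $f$-flow.

The asymptotic variance is the stationary mean of the one-step conditional variance of $u$. At $(v,\pm1)$ this conditional variance is

$$\sum_e\frac{q_e}{\mu_v}\Big(\frac{2\psi_e}{q_e}\Big)^2-\Big(\frac{2\psi_v^\pm}{\mu_v}\Big)^2,$$

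where the sum is over the edges on that side of $v$. Averaging with weights $\mu_v/2$ gives $Q(\psi)$.

It remains to show that $\psi$ is a minimiser. The form $Q$ is positive semidefinite by the Cauchy–Schwarz inequality. By (10), for $e=(v,w)$,

$$\frac{\partial Q}{\partial\psi_e}=\frac{8\psi_e}{q_e}-\frac{4\psi_v^+}{\mu_v}-\frac{4\psi_w^-}{\mu_w}=\theta_v-\theta_w,\qquad\theta_v:=2\{u(v,+1)+u(v,-1)-f_v\}.$$

This gradient is orthogonal to the difference of any two $f$-flows, so $\psi$ minimises $Q$. ∎

The second lemma is the source of the lower bounds in Section 3. Fix $m\in\mathcal M$ and a feasible $z$, and set

$$A_i:=\sum_jm_{ij}(z_{ij}-c_i)^2,\qquad B_j:=\sum_im_{ij}(z_{ij}-c_j)^2.$$

The objective in (2) is $2\sum_i(A_i+B_i)$. Write $\langle\,\cdot\,\rangle_k$ for the $m$-weighted sum over the intervals containing model $k$, so that $\langle1\rangle_k=p_k$. Let $E_k:=\langle z^2\rangle_k-\langle z\rangle_k^2/p_k\ge0$, with $E_0=E_{n+1}=0$.

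**Lemma 2.** *For $0\le i\le n$,*

$$\langle z-c_i\rangle_i=\langle z-c_i\rangle_{i+1}=-F_i,\qquad A_i-B_i=E_{i+1}-E_i+d_iF_i^2.$$

*Proof.* Passing from $\langle\,\cdot\,\rangle_i$ to $\langle\,\cdot\,\rangle_{i+1}$ adds the intervals with left endpoint $i$ and removes those with right endpoint $i$. By feasibility, this does not change the sum of $z-c_i$. Hence

$$\langle z-c_{i+1}\rangle_{i+1}=\langle z-c_i\rangle_i-p_{i+1}f(i+1),$$

and the first claim follows by induction from the empty sum at $i=0$. The same passage gives

$$A_i-B_i=\langle(z-c_i)^2\rangle_{i+1}-\langle(z-c_i)^2\rangle_i=\Big(E_{i+1}+\frac{F_i^2}{p_{i+1}}\Big)-\Big(E_i+\frac{F_i^2}{p_i}\Big),$$

where the terms in $F_i$ are absent for $i\in\{0,n\}$. ∎

### 7.3 Results on the ideal sampler

**Proof of Proposition 1 and Remark 2.** Consider the sampler with one cell per model and edge weights $0<q_k\le p_k\wedge p_{k+1}$. Its only $f$-flow is $(F_k)$. By Lemma 1, its variance is

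$$2\sum_{k=1}^{n-1}F_k^2\Big(\frac2{q_k}-\frac1{p_k}-\frac1{p_{k+1}}\Big).\tag{11}$$

The ideal NRJ has $q_k=p_k\wedge p_{k+1}$, which proves the proposition.

In the setting of Remark 2, write $q_k/p_k$ for the upward acceptance probability, with $q_0=q_n=0$. By (1), $q_k\le p_k\wedge p_{k+1}$, and upward runs start from model $i+1$ at rate $(p_{i+1}-q_i)/2$. Therefore

$$m_{ij}=(p_{i+1}-q_i)\Big(\prod_{k=i+1}^{j-1}\frac{q_k}{p_k}\Big)\Big(1-\frac{q_j}{p_j}\Big).\tag{12}$$

This is also the run measure of the one-cell sampler, which is memoryless. By Theorem 1(a), $\operatorname{var}(f,P)$ is at least (11), which is at least the ideal variance. ∎

**Proof of Theorem 2.** Suppose first that there is no such pair. Since $d_i$ and $\delta_i$ have opposite signs, there is a model $k$ such that $d_iF_i^2\ge0$ for $i<k$ and $d_iF_i^2\le0$ for $i\ge k$. For every $m$ and every feasible $z$, Lemma 2 gives

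$$\sum_i(A_i+B_i)\ge\sum_{i<k}(A_i-B_i)-\sum_{i\ge k}(A_i-B_i)=2E_k+\sum_i|d_i|F_i^2.$$

Theorem 1 and Proposition 1 show that the ideal NRJ is optimal.

Conversely, let $i<j$ be such a pair. Let $m$ be the ideal run measure, and let $z$ be a minimiser of the form (8). By (12), an interval has positive mass exactly when $\delta$ is positive at its left endpoint and negative at its right endpoint. Moreover, the two endpoints are independent under the normalised restriction of $m$ to the intervals containing any given model.

Over the intervals containing model $i+1$, the mean of $z$ is $c_i-F_i/p_{i+1}$ by Lemma 2. Over those with left endpoint $i$, it is $c_i$. By independence, $\beta$ has the same mean over both families. As $F_i\ne0$, there must be an $i'<i$ with $\delta_{i'}>0$ and $\alpha_{i'}\ne\alpha_i$. The same argument at model $j$ gives a $j'>j$ with $\delta_{j'}<0$ and $\beta_{j'}\ne\beta_j$.

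Define $m^\varepsilon$ by adding $\varepsilon$ to $m_{ij}$ and $m_{i'j'}$ and subtracting $\varepsilon$ from $m_{i'j}$ and $m_{ij'}$. These four entries are positive, and the row and column sums are unchanged. So $m^\varepsilon\in\mathcal M$ for small $|\varepsilon|$, and the array $mz/m^\varepsilon$ is feasible for $m^\varepsilon$. By (7), the derivative of its objective at $\varepsilon=0$ is

$$-4\big(z_{ij}^2+z_{i'j'}^2-z_{i'j}^2-z_{ij'}^2\big)=2(\alpha_i-\alpha_{i'})(\beta_j-\beta_{j'})\ne0.$$

Hence $V(f,m^\varepsilon)<V(f,m)=\operatorname{var}(f,P_{\rm ideal})$ for some $\varepsilon$.

For the last assertion, $F_1,\dots,F_{n-1}$ can take arbitrary values. A pair $1\le i<j\le n-1$ with $\delta_i>0>\delta_j$ exists exactly when $p$ has an interior mode. ∎

**Proof of Theorem 3.** Summing the identity in Lemma 2 gives $\sum_i(A_i-B_i)=\sum_id_iF_i^2$. Together with Theorem 1(a), this proves (3).

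We have $f=\sum_kF_kf^{(k)}$. With $\Lambda:=\operatorname{diag}(2d_k)$ and $\Sigma:=\Sigma(P)$, inequality (3) therefore states that $-\Sigma\preceq\Lambda\preceq\Sigma$. The bound on the diagonal follows.

For $\varepsilon>0$, all eigenvalues of $(\Sigma+\varepsilon I)^{-1/2}\Lambda(\Sigma+\varepsilon I)^{-1/2}$ lie in $[-1,1]$. Thus $\det(\Sigma+\varepsilon I)\ge|\det\Lambda|=\det\Sigma(P_{\rm ideal})$, and we let $\varepsilon\to0$.

Finally, $\Sigma(P_{\rm ideal})-\Sigma$ has a non-positive diagonal. If it is positive semidefinite, it is zero. ∎

### 7.4 Results on the improved samplers

**Proof of Proposition 2.** Split each of the models $i+1,\dots,j$ into two cells of mass $p_j/2$, labelled $\sigma=\pm1$. Use one cell for every other model. Give the edges the following weights:

- $p_i(1+\varepsilon_1\sigma)/2$ between model $i$ and cell $\sigma$ of model $i+1$;
- $p_j/2$ between cells with the same label in consecutive split models;
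- $p_{j+1}(1+\varepsilon_2\sigma)/2$ between cell $\sigma$ of model $j$ and model $j+1$;
- $p_k\wedge p_{k+1}$ between all other consecutive models.

The conditions on $\varepsilon_1,\varepsilon_2$ make this a connected cell sampler. The total weight between models $k$ and $k+1$ is always $p_k\wedge p_{k+1}$, so the acceptance rates are the ideal ones.

For $i\le k\le j$, put $\psi=(F_k+\sigma y)/2$ on the edge labelled $\sigma$ between models $k$ and $k+1$. Put $\psi=F_k$ elsewhere. This is an $f$-flow. We compare $Q(\psi)$ with the ideal value term by term.

For $k\in\{i,j\}$ the flow is split in proportion to the weights, so the edge terms are unchanged. Each of the $j-i-1$ values of $k$ strictly between $i$ and $j$ adds $4y^2/p_j$. Each of the $j-i$ split models subtracts $4y^2/p_j$ through its cell terms. The net change is $-4y^2/p_j$, and Lemma 1 concludes.

When $j=i+1$, the tilted proposals of Section 4.1 give this sampler. Moves into model $j$ are always accepted. Moves out of it are accepted with probability $p_i(1+\varepsilon_1\sigma)/p_j$ downwards and $p_{j+1}(1+\varepsilon_2\sigma)/p_j$ upwards. ∎

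**Proof of Theorem 4.** Let $G(t):=\sum_i\delta_i(c_i-t)_+$. Since $\sum_i\delta_i=0$ and $\sum_i\delta_ic_i=-\sum_kp_kf(k)=0$, the function $G$ has compact support.

*Lower bound.* Choose $\phi$ with a Lipschitz derivative and $\phi''=\operatorname{sign}G$ almost everywhere. Taylor's formula gives $\sum_i\delta_i\phi(c_i)=\int|G|$, and

$$|\phi(z)-\phi(c)-\phi'(c)(z-c)|\le(z-c)^2/2.$$

For feasible $z$, the linear terms vanish on summation, so

$$\Big|\sum m_{ij}\phi(z_{ij})-\sum_il_i\phi(c_i)\Big|\le\tfrac12\sum_iA_i,\qquad\Big|\sum m_{ij}\phi(z_{ij})-\sum_jr_j\phi(c_j)\Big|\le\tfrac12\sum_jB_j.$$

As $l_i-r_i=\delta_i$, we get $\int|G|\le V(f,m)/4$. This proves (4).

*Attainment.* Let $p$ be unimodal, with maximum $p^*$. The positive and negative parts of $\delta$ each have mass $p^*$, and the support of the first lies strictly to the left of that of the second. Let $I$ and $J$ have these two laws after normalisation. Any coupling of $I$ and $J$, multiplied by $p^*$, belongs to $\mathcal M$.

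The variables $c_I$ and $c_J$ have the same mean $\bar c$. Put $C_1(t):=\mathbb E(c_I-t)_+$ and $C_2(t):=\mathbb E(c_J-t)_+$. The function $C:=\max(C_1,C_2)$ is convex and piecewise linear. It equals $\bar c-t$ for very negative $t$ and vanishes for large $t$. Hence $C(t)=\mathbb E(Z-t)_+$ for a finitely supported variable $Z$ with mean $\bar c$.

We use the theorem of Strassen (1965): if integrable variables $X$ and $Z$ have equal means and $\mathbb E(X-t)_+\le\mathbb E(Z-t)_+$ for all $t$, they can be coupled so that $\mathbb E[Z\mid X]=X$. Apply it to $c_I$ and to $c_J$, and join the two couplings by making $I$ and $J$ independent given $Z$. This yields $(I,J,Z)$ with $\mathbb E[Z\mid I]=c_I$ and $\mathbb E[Z\mid J]=c_J$.

Set $m_{ij}:=p^*\,\mathbb P(I=i,J=j)$ and $z_{ij}:=\mathbb E[Z\mid I=i,J=j]$. This array is feasible. By (7) and Jensen's inequality,

$$V(f,m)\le2p^*\big(2\mathbb EZ^2-\mathbb Ec_I^2-\mathbb Ec_J^2\big)=4p^*\int(2C-C_1-C_2)=4p^*\int|C_1-C_2|=4\int|G|.$$

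Theorem 1 gives equality in (4).

Finally, $m_{k-1,k}>0$ requires $p_{k-1}<p_k>p_{k+1}$. This cannot happen for a unimodal $p$ whose maximum is attained twice. Theorem 1(b) then provides a plain sampler. ∎

**Proof of Remark 1.** Here $c_{n-i}=c_i$ and $\delta_{n-i}=-\delta_i$. Take $m_{i,n-i}:=\delta_i$ for $i<n/2$, and consider the first cell sampler in the proof of Theorem 1(b). On the copy of $(i,n-i]$, put $\psi=\delta_i(c_k-c_i)$ between models $k$ and $k+1$. This is an $f$-flow, and $Q(\psi)=0$ because each edge has the same weight as its two cells.

Multiply all weights by $1-\varepsilon$. Then add $\varepsilon(p_k\wedge p_{k+1})\mu_v\mu_w/(p_kp_{k+1})$ to the weight between every cell $v$ of model $k$ and every cell $w$ of model $k+1$. The result is a connected cell sampler. The same flow, extended by zero, has $Q(\psi)=O(\varepsilon)$, and Lemma 1 applies. ∎

**Proof of Theorem 5(a).** We use the inequality of Copson (1927): for positive weights $p_k$ and non-negative $a_k$,

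$$\sum_kp_k\Big(\frac{\sum_{l\le k}p_la_l}{\sum_{l\le k}p_l}\Big)^2\le4\sum_kp_ka_k^2.$$

Let $k_0$ be a median of $p$. Then $\pi(K\le k)\le2hp_k$ for $k\le k_0$, and $\pi(K\ge k)\le2hp_k$ for $k>k_0$. Define $H_k:=\sum_{l\le k}p_l|f(l)|$ for $k\le k_0$, and $H_k:=\sum_{l\ge k}p_l|f(l)|$ for $k>k_0$. Copson's inequality on each side of $k_0$ gives

$$\sum_kH_k^2/p_k\le16h^2\|f\|^2.$$

Let $\tilde f$ be the centred function whose weighted partial sums are $\tilde F_i:=\operatorname{sign}(d_i)F_i$. Both $|F_{k-1}|$ and $|F_k|$ are at most $H_k$. Hence $p_k|\tilde f(k)|\le2H_k$, and $\|\tilde f\|\le8h\|f\|$.

By (3), the quadratic form $f\mapsto2\sum_id_iF_i^2$ is bounded in absolute value by $\Gamma(P)\|f\|^2$. The associated symmetric bilinear form thus has norm at most $\Gamma(P)$. Therefore

$$\operatorname{var}(f,P_{\rm ideal})=2\sum_id_iF_i\tilde F_i\le\Gamma(P)\|f\|\|\tilde f\|\le8h\,\Gamma(P)\|f\|^2.\qquad∎$$

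**Proof of Theorem 5(b).** Odd models have mass $a:=2/(3n-1)$ and even models have mass $2a$. So $h\le1/a\le3n/2$.

Take $f(k)=\operatorname{sign}\{(n+1)/2-k\}$. Then $\|f\|\le1$, and $F_k=F_{n-k}\ge ka$ for $k\le(n-1)/2$. Proposition 1 gives

$$\Gamma(P_{\rm ideal})\ge\frac1a\sum_kF_k^2\ge\frac{a\,n(n^2-1)}{12}\ge\frac{n^2-1}{18}.$$

Now let $\varepsilon:=1/n$. The proposals described in Section 4.3 give a connected cell sampler. Each odd model is one cell. Each even model has two cells of mass $a$. The first is joined to both neighbouring models with weight $(1-\varepsilon)a$, and the second with weight $\varepsilon a$.

Let $\|f\|=1$. On the two edges of weight $\varepsilon a$ at an even model $k$, put the flow $b_{k-1}:=-af(k)/2$ below and $b_k:=af(k)/2$ above. Put $F_i-b_i$ on the other edge between models $i$ and $i+1$. This is an $f$-flow, and expanding $Q$ gives

$$Q(\psi)=\sum_{i=1}^{n-1}\Big\{\frac{4\varepsilon}{1-\varepsilon}\,\frac{(F_i-b_i)^2}{a}-\frac{4F_ib_i}{a}+\frac{4b_i^2}{\varepsilon a}\Big\}.$$

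Since $f$ is centred and $\|f\|=1$, we have $|F_i|\le1/2$, $\sum_i|b_i|\le1/2$ and $\sum_ib_i^2/a\le1/4$. The three terms thus sum to at most $4/a$, $1/a$ and $n$, respectively. Lemma 1 gives $\operatorname{var}(f,P)\le5/a+n\le9n$. ∎
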